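# Offloading Equilibria in Edge Computing under Weighted Resource Sharing: a Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Motivated by the use of weighted schedulers in edge computing, we revisit the offloading game of Tütüncüoğlu and Dán, in which deadline constrained *Wireless Devices* (WDs) share one access point and one server. Pure equilibria are known to exist under equal sharing. We ask how far this extends when spectrum and CPU are divided in proportion to fixed positive weights. If one resource is shared equally and the weights on the other may differ by a factor $\kappa$, we show that an equilibrium is guaranteed if and only if $\kappa\le 2$. For arbitrary weights, we show that there is always a set of satisfied offloaders that no other WD would join if its shares were divided by 2, and we give a bisection algorithm for the factor $2+\varepsilon$. We then prove that the factor 2 is optimal in the worst case for every rule whose two weights are different monomials in the data size, task complexity and spectral efficiency. Finally, with equal spectrum shares and workload proportional CPU shares, deciding whether a fixed rational factor in $[1,2)$ is attainable is NP-hard.**

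## I. Introduction

Edge computing lets *Wireless Devices* (WDs) hand demanding tasks to a nearby server. An offloaded task uses the spectrum of an access point and the CPU of the server, so whether offloading pays off for a WD depends on who else offloads. An operator that sets prices or caches applications has to predict the outcome of this interaction, and the usual prediction is a pure strategy *Nash Equilibrium* (NE).

Tütüncüoğlu and Dán [1] built a caching and pricing scheme on this prediction. In their model each WD has a hard deadline and adapts its transmit power, and both resources are divided equally among the offloaders. They prove that a NE always exists [1, Theorem 1], and that the NE with the highest revenue can be found in polynomial time [1, Lemma 5]. The reward that their operator learns to maximize is defined through this equilibrium.

Equal sharing is adopted in [1] as a simplification, and there are good reasons to depart from it. A scheduler may give more CPU to larger tasks, and the allocation that minimizes the total completion time uses square-root weights that differ between the two resources [2]. Congestion is then a pair of numbers, and the WDs need not agree on which of two pairs is worse. A WD with a tight deadline may mind mostly the CPU load, while a WD with little energy to spare minds the spectrum load.

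In this work we determine how much of the equilibrium theory of [1] survives under weighted sharing at one access point and one server. We call a set of offloaders an *$\alpha$-equilibrium* if all its members meet their deadlines and prefer offloading, and no other WD would join if its shares of both resources were divided by $\alpha$. The case $\alpha=1$ is the NE. We make four contributions.

- When one resource is shared equally and the weights on the other lie in $[1,\kappa]$, we show that a NE is guaranteed if and only if $\kappa\le2$.
- We prove that a 2-equilibrium exists for all positive weights. We compute a $(2+\varepsilon)$-equilibrium by a bisection in which each WD reports one number per round.
- We show that no $\alpha<2$ can be guaranteed by any rule whose two weights are different monomials in the data size, task complexity and spectral efficiency. This includes the square-root rule of [2].
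- For equal spectrum shares and workload proportional CPU shares, we show that it is NP-hard to find the NE with the highest revenue, and to decide whether an $\alpha$-equilibrium exists for any fixed rational $\alpha\in[1,2)$.

The negative results are worst case statements, in which the bandwidth and the parameters of the WDs can be chosen freely.

Section II describes the model, and Section III treats exact equilibria. Section IV proves the upper bound of 2 and Section V the matching lower bound. We review earlier work in Section VI and conclude in Section VII.

## II. System Model and Problem Formulation

We consider one time slot of the game in [1], after the operator has announced the cached applications and the unit price $\pi\ge0$. Let $\mathcal N=\{1,\dots,N\}$ be the active WDs whose applications are cached. The task of WD $i$ has input size $D_i$ and needs $L_i$ cycles per unit of input.

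### A. Local Computing

WD $i$ has local frequency $f_i^l$, and its deadline is the local execution time $\bar\tau_i=L_iD_i/f_i^l$. Local computing costs $\beta_i\gamma_i(f_i^l)^2\bar\tau_i$, where $\gamma_i$ is the power use coefficient and $\beta_i$ the unit energy cost.

### B. Computation Offloading

The access point has bandwidth $W$ and the server has frequency $f^c$. WD $i$ has a spectrum weight $u_i>0$ and a CPU weight $v_i>0$. The *load* of a set $\mathcal O$ of offloaders is

$$\Lambda(\mathcal O)=\big(U(\mathcal O),V(\mathcal O)\big)=\Big(\sum_{i\in\mathcal O}u_i,\ \sum_{i\in\mathcal O}v_i\Big),$$

and we write $\lambda_i=(u_i,v_i)$. At load $(U,V)$, offloader $i$ receives bandwidth $Wu_i/U$ and frequency $f^cv_i/V$. With channel gain to noise ratio $g_i$ and transmit power $p\in(0,\hat p_i]$, its upload and execution times are

$$\tau_i^u(p,U)=\frac{D_iU}{u_iW\log_2(1+pg_i)},\qquad \tau_i^c(V)=\frac{L_iD_iV}{v_if^c},$$

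and its cost is $\beta_ip\,\tau_i^u(p,U)+L_iD_i\pi$. The model of [1] is the case $u_i=v_i=1$.

Let $R_i=\log_2(1+\hat p_ig_i)$ be the peak spectral efficiency. A *power-law rule* with exponents $\mathbf x,\mathbf y\in\mathbb R^3$ assigns

$$u_i=D_i^{x_1}L_i^{x_2}R_i^{x_3},\qquad v_i=D_i^{y_1}L_i^{y_2}R_i^{y_3}.$$

Examples are equal sharing, the *workload rule* $u_i=1$, $v_i=L_iD_i$, and the *square-root rule* $u_i=\sqrt{D_i/R_i}$, $v_i=\sqrt{L_iD_i}$ of [2].

### C. Problem Formulation

As in [1], a WD offloads if it can meet its deadline at no more than the local cost. Thus WD $i$ *accepts* the load $(U,V)$ if there is a $p\in(0,\hat p_i]$ such that

$$\tau_i^u(p,U)+\tau_i^c(V)\le\bar\tau_i,\qquad p\,\tau_i^u(p,U)\le E_i, \tag{1}$$

where $E_i=L_iD_i(\gamma_if_i^l-\pi/\beta_i)$. We call the set $\mathcal K_i\subset[0,\infty)^2$ of accepted loads the *acceptance region*. Vector inequalities are coordinatewise, and $Q\gg P$ means that both inequalities are strict.

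The region $\mathcal K_i$ is *down-closed*: if $P\in\mathcal K_i$ and $0\le Q\le P$ then $Q\in\mathcal K_i$. It is bounded because of the deadline and the power limit. It is closed because, for $U$ bounded away from zero, the deadline keeps $p$ bounded away from zero.

**Definition 1 ($\alpha$-equilibrium).** *Let $\alpha\ge1$. A set $\mathcal O\subseteq\mathcal N$ is an $\alpha$-equilibrium if*

$$\Lambda(\mathcal O)\in\mathcal K_i\quad\forall i\in\mathcal O,\qquad \alpha\Lambda(\mathcal O\cup\{j\})\notin\mathcal K_j\quad\forall j\notin\mathcal O.$$

The factor $\alpha$ applies to resource shares, not to costs, and it relaxes only the condition on the WDs that compute locally. We seek the smallest $\alpha$ for which an $\alpha$-equilibrium always exists.

## III. Existence of Exact Equilibria

### A. Rectangular Acceptance Regions

We first show that the acceptance regions can approximate arbitrary rectangles. The parameters used for this do not enter the weights of a power-law rule.

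**Lemma 1.** *Fix $\pi$, $f^c$, the weights, and $D_i,L_i,g_i,\hat p_i,\beta_i$ for all $i$. Let $\mathcal B_i=[0,\bar U_i]\times[0,\bar V_i]$ with $\bar U_i,\bar V_i>0$, and let $\eta\in(0,1]$. Then $W$, $f_i^l$ and $\gamma_i$ can be chosen so that $\mathcal B_i\subseteq\mathcal K_i\subseteq(1+\eta)\mathcal B_i$ for all $i$. For rational data, rational choices can be computed in polynomial time.*

*Proof.* Set $f_i^l=v_if^c/((1+\eta)\bar V_i)$, so that $\tau_i^c(V)=\bar\tau_iV/((1+\eta)\bar V_i)$. Let $p_i=\min\{\hat p_i,\eta/g_i\}$, and take $W$ so large that $\tau_i^u(p_i,\bar U_i)\le\bar\tau_i\eta/(1+\eta)$ for all $i$. With $\omega_i=D_i\ln2/(u_iWg_i)$, the transmission energy is

$$p\,\tau_i^u(p,U)=\omega_iU\,\frac{pg_i}{\ln(1+pg_i)}.$$

Choose $\gamma_i$ so that $(1+\eta/2)\omega_i\bar U_i<E_i\le(1+\eta)\omega_i\bar U_i$, and recall that $1\le z/\ln(1+z)\le1+z/2$ for $z>0$.

On $\mathcal B_i$, condition (1) holds with $p=p_i$. Conversely, the deadline implies $V\le(1+\eta)\bar V_i$, and the energy bound implies $U\le(1+\eta)\bar U_i$. For rational data, a rational $W$ is obtained from $\log_2(1+p_ig_i)\ge p_ig_i$, and rational $\gamma_i$ from $O(\log(2/\eta))$ digits of $\ln 2$. □

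Definition 1 involves only the finitely many points $\Lambda(\mathcal O)$ and $\alpha\Lambda(\mathcal O)$. For small $\eta$ none of them lies in $(1+\eta)\mathcal B_i\setminus\mathcal B_i$, so the game has the same $\alpha$-equilibria as the game with regions $\mathcal B_i$. If the weights, the limits and $\alpha$ are rational, passing to a common denominator gives such an $\eta$ with polynomially many bits.

We can therefore specify a WD by its weights, its *spectrum limit* $\bar U_i$ and its *CPU limit* $\bar V_i$. A limit that we leave unspecified equals twice the total weight on that resource, so it never binds for $\alpha\le2$.

### B. Nearly Proportional Weights

A *list* is an ordering of the WDs together with numbers $T_i\ge0$ that are nonincreasing along the ordering. Its *greedy set* $\mathcal G$ is built by going through the list, starting from $\mathcal G=\emptyset$, and admitting $i$ whenever $V(\mathcal G)+v_i\le T_i$. The last admitted WD has the smallest $T_i$ in $\mathcal G$, and the load only grows. Hence the final set satisfies

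$$V(\mathcal G)\le T_i\quad\forall i\in\mathcal G,\qquad V(\mathcal G)+v_j>T_j\quad\forall j\notin\mathcal G. \tag{2}$$

**Proposition 1.** *If the ratios $v_i/u_i$ differ by a factor of at most $\rho$, then a $\rho$-equilibrium exists.*

*Proof.* Scaling all CPU weights does not change the shares, so assume $u_i\le v_i\le\rho u_i$. Let $T_i=\max\{V:(V,V)\in\mathcal K_i\}$, with $T_i=0$ if the set is empty. Every set $\mathcal O$ satisfies $\Lambda(\mathcal O)\le(V(\mathcal O),V(\mathcal O))\le\rho\Lambda(\mathcal O)$, so by (2) the greedy set is a $\rho$-equilibrium. □

The case $\rho=1$ is the known existence of a NE in weighted player-specific games with two strategies [3]. It does not survive an arbitrarily small perturbation of both weights.

**Example 1.** *Let $\delta>0$, $\lambda_1=(1+\delta,1)$, $\lambda_2=(1+2\delta,1)$ and $\lambda_3=(1,1+\delta)$, with limits $\bar V_1=2$, $\bar U_2=2+2\delta$ and $\bar U_3=2+\delta$. Then WD 2 offloads exactly when WD 1 does not, WD 3 exactly when WD 2 does not, and WD 1 exactly when WD 3 does not. There is no NE.*

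### C. One Equally Shared Resource

If one resource remains equally shared, then the other can be weighted to a considerable extent. The proof relies on a discrete continuity property of the greedy set. A *move* on a list either lowers one $T_i$ while keeping the numbers nonincreasing, or exchanges two neighbors that have equal numbers.

**Lemma 2.** *If $v_i\in[1,2]$ for all $i$, then a move changes $|\mathcal G|$ by at most one.*

*Proof.* Let $V$ be the load admitted before the positions affected by the move.

Suppose that $T_i$ is lowered to $T_i'$. The greedy set changes only if $T_i'<V+v_i\le T_i$. All later numbers are then smaller than $V+v_i\le V+2$. Before the move, $i$ is admitted and no later WD is. After the move, $i$ is rejected and at most one later WD is admitted.

Suppose that $i$ and $k$, with $T_i=T_k=T$, are exchanged. The greedy set changes only if each of them fits alone but $V+v_i+v_k>T$. In either order exactly one of them is admitted, and the resulting load exceeds $T-2$. In either order, therefore, at most one later WD is admitted. □

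**Theorem 1.** *Let one resource be shared equally, and let the weights on the other lie in $[1,\kappa]$. If $\kappa\le2$, then a NE exists. For every $\kappa>2$ there is an instance without a NE.*

*Proof.* We take $u_i=1$, so that $U(\mathcal O)=|\mathcal O|$. The argument uses only Lemma 1 and that the regions are compact and down-closed, so it also applies with the resources exchanged.

Let $\kappa\le2$. For $m=1,\dots,N+1$ define $T_i(m)=\max\{V:(m,V)\in\mathcal K_i\}$, with $T_i(m)=0$ if the set is empty. This is nonincreasing in $m$.

A list with numbers $T_i(m)$ can be turned into a list with numbers $T_i(m+1)$ by moves, treating one WD at a time. We lower its number to the larger of its target and its successor's number, or to the target if it is last. If the target has not been reached, we exchange it with its successor and repeat. All intermediate lists satisfy

$$T_i(m+1)\le T_i\le T_i(m)\quad\forall i. \tag{3}$$

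Do this for $m=1,\dots,N$ in turn, and let $k_m$ be the size of the greedy set when the numbers $T_i(m)$ are reached.

Let $m\ge0$ be the smallest integer with $k_{m+1}\le m$, which exists since $k_{N+1}\le N$. If $m=0$, then the empty set is a NE by (2). Otherwise $k_m\ge m\ge k_{m+1}$, and by Lemma 2 some list satisfying (3) has $|\mathcal G|=m$. By (2) and (3), we have $V(\mathcal G)\le T_i(m)$ for $i\in\mathcal G$ and $V(\mathcal G)+v_j>T_j(m+1)$ for $j\notin\mathcal G$. Hence $\mathcal G$ is a NE.

For $\kappa>2$ we use the following instance.

**Example 2.** *Let $\delta=(\kappa-2)/4$ and let $n\ge3+4/\delta$ be an integer. The WDs are:*

- *$c_1,\dots,c_n$, where $c_r$ has CPU weight $1$ and CPU limit $T_r=n(1+\delta)+\delta-r\delta$;*
- *$e_1,\dots,e_{n-3}$, each with CPU weight $1+\delta$ and spectrum limit $n-1$;*
- *$b$, with CPU weight $v_b=2+4\delta$ and CPU limit $n+v_b$.*

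For a set $\mathcal O$, let $z\in\{0,1\}$ indicate whether $b\in\mathcal O$, let $h=|\mathcal O|-z$, and let $r$ be the number of WDs $c_j$ in $\mathcal O$. Then $V(\mathcal O)=zv_b+h(1+\delta)-r\delta$, and for $r\ge1$

$$V(\mathcal O)\le T_r\iff zv_b+h(1+\delta)\le n(1+\delta)+\delta\iff h\le n-3z. \tag{4}$$

Suppose that $\mathcal O$ is a NE. If $r\ge1$, then some $c_j\in\mathcal O$ has $j\ge r$, so (4) gives $h\le n-3z$. If $r=0$, then $h\le n-3$. If $h<n-3z$, then some $c_j$ with $j\le r+1$ is outside $\mathcal O$, and by (4) applied to $\mathcal O\cup\{c_j\}$ it would join. Thus $h=n-3z$.

If $z=0$, then $|\mathcal O|=n$, so no $e_j$ offloads. Hence $V(\mathcal O)=n$, and $b$ would join. If $z=1$, then $|\mathcal O|=n-2$, so every $e_j$ offloads. Hence $V(\mathcal O)=v_b+(n-3)(1+\delta)>v_b+n$, and $b$ would leave. □

### D. Revenue Maximizing Equilibria

Unlike existence, the polynomial time selection in [1, Lemma 5] does not extend to any $\kappa>1$, unless P = NP.

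**Proposition 2.** *Fix $\kappa>1$ and a rational $\pi>0$. Under the workload rule with $v_i\in[1,\kappa]$, finding a NE that maximizes the revenue $\pi V(\mathcal O)$ is NP-hard.*

*Proof.* Given positive integers $z_1,\dots,z_{2n}$ with sum $2B$, it is NP-complete to decide whether $n$ of them sum to $B$ [4, Problem SP12]. Take a rational $\mu>0$ with $2\mu B<\min\{1,\kappa-1\}$. Give WD $j$ the CPU weight $1+\mu z_j$ and the CPU limit $n+\mu B$. Every NE has $V(\mathcal O)\le n+\mu B$, and every set that attains equality is a NE. Equality holds exactly when $|\mathcal O|=n$ and $\sum_{j\in\mathcal O}z_j=B$. □

## IV. Approximate Equilibria for Arbitrary Weights

We now show that a 2-equilibrium always exists. The WDs cannot be ranked by how much congestion they tolerate in the plane, but they can be ranked along any ray from the origin. We search for a ray whose direction nearly agrees with that of the load it produces.

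In this section we use only that the regions are compact and down-closed, and that $U$ and $V$ are monotone and subadditive set functions that are zero on the empty set and positive on singletons.

### A. Admission along a Ray

Fix $\theta>1$, and let $\vee$ denote the coordinatewise maximum. We say that WD $i$ *tolerates* the point $P=(P_1,P_2)\ge0$ if

$$2\theta\,(P\vee\lambda_i)\in\mathcal K_i. \tag{5}$$

The tolerated points form a compact down-closed set. The maximum in (5) makes a WD indifferent to a coordinate of $P$ as long as that coordinate is below its own weight. This will allow us to control WDs with very large weights.

We set aside the WDs that do not tolerate the origin, and assume for now that at least one WD remains. Every remaining WD $i$ tolerates $\lambda_i$. Algorithm 1 admits the remaining WDs along the ray with slope $s>0$.

**Algorithm 1: Scan$(s)$**

1. Each WD reports $t_i=\max\{t: i\text{ tolerates }(t,st)\}$, which is positive.
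2. Order the WDs by nonincreasing $t_i$, breaking ties by index.
3. Admit WD $i$ if the set of its predecessors has load at most $(t_i,st_i)$. The admitted set $\mathcal O$ is a nonempty prefix of the order. Let $\ell$ be its last member.
4. Let $t=\min\{t_\ell,\ \max\{U(\mathcal O),V(\mathcal O)/s\}\}$. Return $\mathcal O$ and $P=(t,st)$.

We call the slope $s$ *CPU-heavy* if $V(\mathcal O)\ge sU(\mathcal O)$, and *spectrum-heavy* if $V(\mathcal O)\le sU(\mathcal O)$.

**Lemma 3.** *The output of Scan$(s)$ has the following properties.*

*(i) Every WD in $\mathcal O$ tolerates $P$.*

*(ii) $\Lambda(\mathcal O\setminus\{\ell\})\le P$, and either $\Lambda(\mathcal O)\le P$ or $t_\ell=P_1$.*

*(iii) The WDs that tolerate some point $Q\gg P$ all belong to $\mathcal O$, and their joint load is at most $P$.*

*(iv) If $s$ is CPU-heavy, then $V(\mathcal O)\ge P_2$ and $U(\mathcal O)\le2P_1$. If $s$ is spectrum-heavy, then $U(\mathcal O)\ge P_1$ and $V(\mathcal O)\le2P_2$.*

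*Proof.* Write $M=\max\{U(\mathcal O),V(\mathcal O)/s\}$, so that $\Lambda(\mathcal O)\le(M,sM)$ and $t=\min\{t_\ell,M\}$. Part (i) holds since $t\le t_\ell$. Part (ii) follows from the admission of $\ell$ and the definition of $t$.

The first WD outside $\mathcal O$, if there is one, reports at most $t_\ell$. It reports less than $M$, as it was not admitted. Hence $t_j\le t$ for all $j\notin\mathcal O$. A WD that tolerates some $Q\gg P$ reports more than $t$. It thus belongs to $\mathcal O$, and it differs from $\ell$ if $t_\ell=t$. Together with (ii) this gives (iii).

For (iv), consider the ratios $U(\mathcal O)/P_1$ and $V(\mathcal O)/P_2$. The larger one equals $M/t\ge1$. We cannot have $\lambda_\ell\gg P$, because $\ell$ tolerates $\lambda_\ell$ and (iii) would then give $\lambda_\ell\le P$. Hence $u_\ell\le P_1$ or $v_\ell\le P_2$, and by (ii) and subadditivity the smaller ratio is at most 2. The second ratio is the larger one for a CPU-heavy slope, and the first for a spectrum-heavy slope. □

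### B. Merging Two Nearby Rays

The admitted set can change abruptly with the slope. The next lemma shows that the point $P$ changes little, and that each WD that enters or leaves is small in one specified coordinate.

**Lemma 4.** *Let $s\le s'\le\theta s$, and let $(\mathcal O,P)$ and $(\mathcal O',P')$ be the outputs of the two scans. Then*

$$P_1'\le P_1\le\theta P_1',\qquad P_2\le P_2'\le\theta P_2. \tag{6}$$

*Furthermore, $v_i\le P_2'$ for all $i\in\mathcal O\setminus\mathcal O'$, and $u_i\le P_1$ for all $i\in\mathcal O'\setminus\mathcal O$.*

*Proof.* If $P'\gg P$, then Lemma 3(i) and (iii) give $\Lambda(\mathcal O')\le P\ll P'$, which contradicts Lemma 3(iv). In the same way, $P\gg P'$ is impossible. As $s\le s'$, the inequality $P_1'>P_1$ would imply $P'\gg P$, and $P_2'<P_2$ would imply $P\gg P'$. Therefore $P_1'\le P_1$ and $P_2\le P_2'$. It follows that $P_1\le P_2'/s\le\theta P_1'$ and $P_2'\le s'P_1\le\theta P_2$.

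Next, let $i\in\mathcal O$ have $v_i>P_2'$. We show that $i\in\mathcal O'$. Since $v_i>P_2$, Lemma 3(ii) shows that $i$ is the last member $\ell$ of $\mathcal O$ and that $t_\ell=P_1$. WD $\ell$ tolerates $P$, so by (5) it also tolerates $(P_1,v_\ell)$. If $P_1>P_1'$, then $(P_1,v_\ell)\gg P'$, and $\ell\in\mathcal O'$ by Lemma 3(iii).

Otherwise $P_1=P_1'$. Denote the reports in the second scan by $t_k'$. Since $s'\ge s$, we have $t_k'\le t_k$ for all $k$. Since $\ell$ tolerates $P'\le(P_1,v_\ell)$, we have $t_\ell'=t_\ell$. Ties are broken in the same way in both scans, so every predecessor of $\ell$ in the second scan is a predecessor in the first. The load of these predecessors is thus at most $P\le P'=(t_\ell',s't_\ell')$, and $\ell$ is admitted.

The claim about $\mathcal O'\setminus\mathcal O$ follows by exchanging the two resources. This replaces the slopes by $1/s'\le1/s$, leaves the admitted sets unchanged, and exchanges the coordinates of $P$ and of $P'$. □

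Algorithm 2 finds two nearby slopes of opposite kinds. It then walks from one admitted set toward the other until both loads are in the required range.

**Algorithm 2: Bisect and Merge**

1. Set aside the WDs that do not tolerate the origin. If no WD remains, return $\emptyset$.
2. Let $s=\min_iv_i/U(\mathcal N)$ and $s'=V(\mathcal N)/\min_iu_i$.
3. While $s'>\theta s$, run Scan$(\sqrt{ss'})$. Replace $s$ by this slope if it is CPU-heavy, and replace $s'$ by it otherwise.
4. Let $(\mathcal O,P)=\text{Scan}(s)$, $(\mathcal O',P')=\text{Scan}(s')$ and $\mathcal Z=\mathcal O'$.
5. If $U(\mathcal Z)>2P_1$, remove a member of $\mathcal Z\setminus\mathcal O$ from $\mathcal Z$. Otherwise, if $V(\mathcal Z)<P_2$, add a member of $\mathcal O\setminus\mathcal Z$ to $\mathcal Z$. Repeat until neither condition holds, and return $\mathcal Z$.

**Lemma 5.** *Step 5 is well defined and makes at most $N$ changes. Its output satisfies $\mathcal O\cap\mathcal O'\subseteq\mathcal Z\subseteq\mathcal O\cup\mathcal O'$ and*

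$$(P_1',P_2)\le\Lambda(\mathcal Z)\le2(P_1,P_2'). \tag{7}$$

*Proof.* The ratio $V/U$ of any nonempty set lies between the two initial slopes. Hence $s$ is CPU-heavy and $s'$ is spectrum-heavy initially, and Step 3 preserves this.

We claim that the two inclusions and the inequalities $U(\mathcal Z)\ge P_1'$ and $V(\mathcal Z)\le2P_2'$ hold throughout Step 5. They hold at the start by Lemma 3(iv).

If $U(\mathcal Z)>2P_1$, then $\mathcal Z\not\subseteq\mathcal O$ by Lemma 3(iv). The removed WD lies in $\mathcal O'\setminus\mathcal O$, so by Lemma 4 and subadditivity the spectrum load stays above $P_1\ge P_1'$. The CPU load does not increase.

If $V(\mathcal Z)<P_2$, then $\mathcal O\not\subseteq\mathcal Z$ by Lemma 3(iv). The added WD lies in $\mathcal O\setminus\mathcal O'$, so by Lemma 4 and subadditivity the CPU load stays below $P_2+P_2'\le2P_2'$. The spectrum load does not decrease.

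Each change shrinks the symmetric difference of $\mathcal Z$ and $\mathcal O$. At termination, the claim and the stopping condition give (7). □

### C. Existence and Computation

**Theorem 2.** *For all positive weights the game has a 2-equilibrium. For $\varepsilon\in(0,1]$ and $\theta^3=1+\varepsilon/2$, Algorithm 2 returns a $(2+\varepsilon)$-equilibrium after $O\big(\log(\varepsilon^{-1}\log(4N\kappa))\big)$ scans, where $\kappa$ is the largest ratio of two weights on the same resource. Given the reports, a scan takes $O(N\log N)$ arithmetic operations.*

*Proof.* A WD $j$ that is set aside has $2\theta\lambda_j\notin\mathcal K_j$. It thus satisfies the condition for a non-member of a $2\theta^3$-equilibrium, whatever the set of offloaders. This also settles the case in which no WD remains.

Otherwise let $P^-=(P_1',P_2)$ and $P^+=(P_1,P_2')$. By (6), both $P$ and $P'$ lie between $P^-$ and $P^+$, and $P^+\le\theta P^-$.

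A WD $i\in\mathcal Z$ belongs to $\mathcal O$ or to $\mathcal O'$, so it tolerates $P^-$ and $2\theta P^-\in\mathcal K_i$. By (7), $\Lambda(\mathcal Z)\le2\theta P^-$, and hence $\Lambda(\mathcal Z)\in\mathcal K_i$.

A remaining WD $j\notin\mathcal Z$ is outside $\mathcal O$ or outside $\mathcal O'$. By Lemma 3(iii) it does not tolerate $\theta P^+$. By (7), $\theta P^+\le\theta^2\Lambda(\mathcal Z)$, and therefore

$$2\theta^3\Lambda(\mathcal Z\cup\{j\})\ \ge\ 2\theta\big((\theta P^+)\vee\lambda_j\big).$$

The right hand side is outside $\mathcal K_j$, and so is the left hand side. Thus $\mathcal Z$ is a $2\theta^3$-equilibrium.

Initially $s'/s\le(N\kappa)^2$, and each pass of Step 3 halves $\ln(s'/s)$. This gives the number of scans. The work in a scan is dominated by sorting.

To obtain the factor 2 exactly, apply the algorithm to the enlarged regions $\theta^3\mathcal K_i$. It returns a set $\mathcal Z$ with

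$$\theta^{-3}\Lambda(\mathcal Z)\in\mathcal K_i\quad\forall i\in\mathcal Z,\qquad 2\Lambda(\mathcal Z\cup\{j\})\notin\mathcal K_j\quad\forall j\notin\mathcal Z.$$

There are finitely many sets, so the same $\mathcal Z$ occurs along a sequence $\theta\downarrow1$. Since the regions are closed, this set is a 2-equilibrium. □

## V. Lower Bound and Hardness

### A. Tightness of the Factor Two

**Theorem 3.** *For every power-law rule with $\mathbf x\ne\mathbf y$ and every $\alpha\in[1,2)$, there is an instance without an $\alpha$-equilibrium.*

*Proof.* We assume $\|\mathbf y\|_2\ge\|\mathbf x\|_2$. Otherwise we exchange the roles of the resources, which Lemma 1 permits. Then $\mathbf y\cdot\mathbf y>0$ and $(\mathbf y-\mathbf x)\cdot\mathbf y>0$. For $\xi>0$, a WD with $(D,L,R)=(\xi^{y_1},\xi^{y_2},\xi^{y_3})$ has

$$v=\xi^{\mathbf y\cdot\mathbf y},\qquad v/u=\xi^{(\mathbf y-\mathbf x)\cdot\mathbf y}.$$

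Hence $v$ can take any positive value, and both $v$ and $v/u$ tend to zero as $\xi\to0$.

Choose $0<d<(2-\alpha)/3$ and let $k=\lfloor1/d\rfloor$. Take a WD $b$ with CPU weight 1 and WDs $a_1,\dots,a_k$ with CPU weight $d$. Let $U_0$ be their total spectrum weight. Add groups $\mathcal C_1,\dots,\mathcal C_k$ of WDs with common weights $(u,v)$, where $|\mathcal C_l|=3\cdot4^{k-l}\lceil U_0/u\rceil$. The total CPU weight of the groups is at most $4^k(U_0v/u+v)$, and we take their $\xi$ so small that this is at most $d$. Define

$$Y_l=U_0+\sum_{r>l}U(\mathcal C_r).$$

Then $Y_l\le4^{k-l}\lceil U_0/u\rceil u$, and so $U(\mathcal C_l)>2Y_l$.

We say that a WD has CPU *level* $z$ if its CPU limit is $\alpha z$. Such a WD $i$ belongs to an $\alpha$-equilibrium $\mathcal O$ if $V(\mathcal O\cup\{i\})\le z$, and does not belong to it if $V(\mathcal O)>\alpha z$. Spectrum levels are defined in the same way. We assign the following levels.

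| WD | Resource | Level |
|---|---|---|
| $b$ | CPU | $1+d$ |
| $a_l$ | spectrum | $Y_l$ |
| members of $\mathcal C_l$ | CPU | $(l+1)d$ |

Suppose that $\mathcal O$ is an $\alpha$-equilibrium. The spectrum levels imply that

$$\mathcal C_l\subseteq\mathcal O\ \Rightarrow\ a_l\notin\mathcal O, \tag{8}$$

$$\mathcal O\cap(\mathcal C_1\cup\dots\cup\mathcal C_l)=\emptyset\ \Rightarrow\ a_l\in\mathcal O. \tag{9}$$

*Case 1: $b\notin\mathcal O$.* If some $a_l$ offloads, take the largest such $l$. Then $V(\mathcal O\cup\mathcal C_l)\le ld+d$, so $\mathcal C_l\subseteq\mathcal O$, which contradicts (8). If no $a_l$ offloads, then $V(\mathcal O\cup\{b\})\le1+d$, which forces $b\in\mathcal O$.

*Case 2: $b\in\mathcal O$.* We show by induction that every $a_l$ offloads. Suppose that $a_1,\dots,a_{l-1}\in\mathcal O$ for some $1\le l\le k$. Then $V(\mathcal O)\ge1+(l-1)d>\alpha(l+1)d$, because

$$\alpha(l+1)d-(l-1)d=(\alpha-1)ld+(\alpha+1)d\le\alpha-1+3d<1.$$

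Thus no member of $\mathcal C_1,\dots,\mathcal C_l$ offloads, and $a_l\in\mathcal O$ by (9). It follows that $V(\mathcal O)\ge1+kd>2-d>\alpha(1+d)$, which forces $b\notin\mathcal O$.

Both cases are contradictory. □

Proposition 1 and Theorems 2 and 3 together classify all power-law rules.

**Corollary 1.** *Under a power-law rule, the smallest $\alpha$ for which every instance has an $\alpha$-equilibrium is 1 if $\mathbf x=\mathbf y$, and 2 otherwise.*

Theorem 2 also depends on there being only two resources. With three resources and box-shaped acceptance regions, no finite factor suffices.

**Example 3.** *Let $\alpha\ge1$, and index three WDs and three resources modulo 3. WD $i$ has weight $2\alpha$ on resource $i+1$ and weight 1 on the other two. It has level 2 on resource $i$, and its other limits never bind. In an $\alpha$-equilibrium WD $i$ would offload exactly when WD $i-1$ does not, which is impossible.*

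### B. Hardness below Two

**Theorem 4.** *Under the workload rule, deciding whether an $\alpha$-equilibrium exists is NP-hard for every fixed rational $\alpha\in[1,2)$.*

*Proof.* We reduce from Subset Sum [4, Problem SP13]. Given positive integers $z_1,\dots,z_n$ and $B\le\sum_jz_j$, it asks whether some subset sums to $B$.

Fix an integer $k>3/(2-\alpha)$, and let $d=1/k$ and $\mu=d/(2\sum_jz_j)$. We modify the instance of Theorem 3 in three ways.

- We add WDs $e_1,\dots,e_n$, where $e_j$ has CPU weight $\mu z_j$ and CPU limit $1+\mu B$. They are counted in $U_0$.
- We make the total CPU weight of the groups equal to $\mu/2$.
- We lower the level of the members of $\mathcal C_k$ to $1+\mu(B-1/2)$.

There are $O(4^k(n+k))$ WDs and $k$ is a constant, so by Lemma 1 the instance can be built in polynomial time.

Suppose that a subset sums to $B$. Let $\mathcal O$ consist of the corresponding $e_j$ and all $a_l$. Then $V(\mathcal O)=1+\mu B$ and $U(\mathcal O)\le U_0$, so all members accept the load. Any other WD would raise the CPU load above its own level by joining. Hence $\mathcal O$ is an $\alpha$-equilibrium.

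Conversely, let $\mathcal O$ be an $\alpha$-equilibrium. Case 2 of the previous proof still excludes $b\in\mathcal O$. The groups and the $e_j$ have total CPU weight at most $d$, so Case 1 still gives a contradiction unless $a_k\in\mathcal O$. By (8), some member of $\mathcal C_k$ is outside $\mathcal O$, and thus

$$V(\mathcal O\cup\mathcal C_k)>1+\mu(B-1/2).$$

If some $a_l$ were outside $\mathcal O$, the left hand side would be at most 1. Hence all $a_l$ offload, and the inequality gives $\sum_{e_j\in\mathcal O}z_j\ge B$. In particular some $e_j$ offloads, and its limit gives $\sum_{e_j\in\mathcal O}z_j\le B$. □

## VI. Related Work

Several works establish equilibria in offloading games with shared wireless and computing resources. [1] covers equal sharing, using the theory of player-specific congestion games [3]. [2] derives the square-root rule, and shows that the resulting game has an exact potential when the WDs minimize completion time at fixed physical layer rates. [5] lets the operator allocate the resources as part of its own strategy. Our Theorem 3 shows that under the rule of [2], the deadline and energy model of [1] can leave the game without an $\alpha$-equilibrium for any given $\alpha<2$.

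A second line of work studies weighted congestion games in general. Authors in [6] and [7] characterize the cost functions that guarantee pure equilibria for scalar and for multidimensional demands. [8] proves existence for two resources with resource-dependent weights, for weight-scaled payoff functions under monotonicity assumptions. By Example 1, existence fails for the acceptance regions considered here. [9] studies approximate equilibria for players that aggregate resource costs by different norms. [10] shows that no constant factor in cost is attainable for general nondecreasing cost functions, and converts nonexistence into NP-hardness, as we do in Theorem 4. In contrast to [9] and [10], we measure the approximation in resource shares, and obtain a tight constant that is independent of the number of players and of the shape of their acceptance regions.

Closest in method is the literature on stable matchings with sizes. Authors in [11] and [12] restore stability by letting a capacity be exceeded by one item, and Step 3 of Algorithm 1 borrows this idea. For rectangular regions, the factor 2 can be obtained by combining it with the fixed point approach of [13], treating the two resources as the two sides of a market. A WD with adaptive power trades one resource against the other, however, so its region is not a rectangle, and replacing even a triangle by a rectangle loses another factor of 2. Definition (5) and Lemmas 4 and 5 avoid this loss. [12] also gives a lower bound approaching 2 on the budget increase, using a growing number of hospitals and blocking coalitions. Our lower bound uses two resources and unilateral deviations.

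## VII. Conclusion

We have determined how far the equilibrium existence result of [1] extends to weighted sharing at one access point and one server. If one resource is shared equally, exact equilibria are guaranteed up to a weight ratio of 2 on the other, and no further. For arbitrary positive weights a margin of 2 in the entry condition suffices, and it is necessary in the worst case for every power-law rule that weights the two resources differently. We have not addressed whether improvement paths converge in the range $1<\kappa\le2$ of Theorem 1, what margin is needed with several access points, or how the operator should learn prices when the WDs play 2-equilibria.
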